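\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}

\title{A Note on Measurable Invariant Extensions\\ of Pareto Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caradonna and Chambers proved that an acyclic relation invariant under commuting transformations extends to an invariant weak order. We show that the extension cannot in general be chosen measurable. There are four real-analytic utilities on the dated rewards $[0,1]\times\R_+$ whose Pareto preorder is stationary, but has no stationary weak order extension that is Lebesgue measurable or has the Baire property. The same holds for homotheticity on the nonzero bundles of two goods. Four is the least possible number: on a $\sigma$-compact metric space, a Pareto preorder of three continuous utilities that is preserved and reflected by a continuous action of $\R^d$ or $\R_+$ always has a Borel invariant weak order extension. For the iterates of a single continuous map, the least number at which Borel extensions can fail to exist is three.
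\end{abstract}

\section{Introduction}

This note asks how regular an invariant completion of an incomplete preference can be made. \citet{cc23} show that if an acyclic relation is invariant under a commutative family of transformations, then some invariant weak order extends it. Their leading examples are homotheticity and stationarity, and no monotonicity is assumed. The proof uses Zorn's Lemma, and they leave topological questions for later work. \medskip

We test their theorem on the most familiar incomplete preferences, the unanimity rankings of finitely many agents with continuous utilities. Such a ranking has a continuous completion, given by the sum of the utilities. If the ranking is invariant, it also has an invariant completion. One might hope for a completion that is both continuous and invariant. The difficulty is that a unanimity ranking can be invariant when the individual preferences are not. \medskip

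The hope fails even if continuity is weakened to measurability. We construct four agents, with real-analytic utilities of two variables, whose unanimity ranking is stationary (or homothetic) and has no measurable invariant completion. We then prove a matching positive result. For continuous actions of $\R^d$ or $\R_+$ on a $\sigma$-compact metric space, and with invariance understood as an equivalence, three agents always admit a Borel invariant completion. In discrete time the boundary lies between two agents and three. Our example violates impatience, and we show that it has to.

\subsection{Related Literature}

The theorem of \citet{cc23} is developed further in \citet{cc24}. For abelian groups it was proved by \citet{pruss}. \citet{demuynck} had treated monotone homothetic preorders, and \citet{or14,or21} study invariant preorders on groups, including their topological closures. \medskip

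Without invariance, the regularity question has a positive answer. \citet{levin} shows that a closed preorder on a locally compact separable metric space extends to a weak order with a continuous utility. Our example rules out an invariant version of Levin's theorem, even one with a measurable conclusion and even for the finite multi-utility preorders studied by \citet{ok02}. \medskip

The closest negative results that we know concern infinite utility streams. \citet{zame} shows that anonymous Paretian weak orders are not measurable; see also \citet{lauwers} and, on the amount of choice required, \citet{fs}. There the space is infinite-dimensional and the symmetries are all finite permutations of the dates. Here the space is a region of the plane and the symmetries are delays or scalings. The last step of our argument, which combines a zero--one law with Fubini's theorem, is of the same kind as Zame's. \medskip

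In descriptive set theory, \citet{hms} and \citet{kanovei} study Borel orders and their Borel completions, without invariance. We borrow from them the practice of building a completion lexicographically from monotone functions. The functions we use are variants of the benefit function of \citet{luenberger}. \medskip

The dynamics in our example are also classical. We use a linear flow on the torus that has been slowed to rest at finitely many points, as in \citet{oxtoby}. We lift it to an infinite cyclic cover, a relative of the infinite staircase of \citet{hhw}. Our contributions are the realization of such a system by four utilities and the proof that three utilities leave no room for any obstruction.

\section{Continuous Families}

We use the terminology of \citet{cc23}. Given a collection $\mathcal{M}$ of maps $X\to X$, a relation $\succeq$ with asymmetric part $\succ$ is \emph{coherent} if each $\omega\in\mathcal{M}$ preserves both $\succeq$ and $\succ$. It is \emph{strongly coherent} if
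\[
x\succeq y \iff \omega(x)\succeq\omega(y)\qquad\text{for all }x,y\in X,\ \omega\in\mathcal{M}.
\]
The two notions agree when $\mathcal{M}$ is a group, and also when $\succeq$ is a \emph{weak order}, that is, complete and transitive. An \emph{extension} of $\succeq$ is a relation $\succeq^*$ with $\succeq\,\subseteq\,\succeq^*$ and $\succ\,\subseteq\,\succ^*$. \medskip

Throughout, $X$ is a $\sigma$-compact metric space. Let $T$ be $\R^d$, $\R_+$ or $\N=\{0,1,\ldots\}$. A \emph{$T$-family} is a collection $\{\omega_t\}_{t\in T}$ such that $\omega_0=\mathrm{id}$, $\omega_{s+t}=\omega_s\circ\omega_t$, and $(t,x)\mapsto\omega_t x$ is continuous. The \emph{Pareto preorder} of functions $u_1,\ldots,u_N:X\to\R$ is defined by
\[
x\succeq y\iff u_i(x)\ge u_i(y)\text{ for every }i.
\]
A relation is called closed, Borel, or measurable if it is so as a subset of $X\times X$, and likewise for the Baire property.

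\begin{theorem}\label{thm:four}
Let $X=[0,1]\times\R_+$ and $\omega_s(y,t)=(y,t+s)$ for $s\ge0$. There are four real-analytic functions on $X$ whose Pareto preorder is strongly coherent, but has no coherent weak order extension that is Lebesgue measurable or has the Baire property.

The same is true for the $\R$-family of translations of $[0,1]\times\R$, and for the $\R$-family of scalings $\omega_s x=e^sx$ of $\R^2_+\setminus\{0\}$.
\end{theorem}

In particular, no coherent weak order extension of this preorder is continuous, and none has a measurable utility. The next result shows that the number four cannot be lowered, on any space and for any number of parameters $d$.

\begin{theorem}\label{thm:three}
Let $\mathcal{M}$ be an $\R^d$-family or an $\R_+$-family. If the Pareto preorder of at most three continuous functions is strongly coherent, then it has a Borel, strongly coherent weak order extension.
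\end{theorem}

\begin{example}
With two utilities the extension is explicit. An unranked pair remains unranked along its orbit, so by continuity the two agents never exchange sides. Hence the lexicographic order of $(u_1,u_2)$ is coherent. This reasoning fails for three utilities. Let $X$ be the plane $x_1+x_2+x_3=0$ in $\R^3$, let $u_i(x)=x_i$, and let $\mathcal{M}$ consist of the rotations of $X$. The Pareto preorder is equality, which is coherent, but every agent's strict rankings are reversed by a half turn.
\end{example}

The proof of Theorem~\ref{thm:three} explains the number three. To separate a pair $x\succ y$, we look for a utility vector lying between those of $y$ and $x$. To keep the construction Borel, we may use only countably many rules for finding this vector. One coordinate can be taken rational, because some agent has a strict preference. A second can be made rational by moving the pair along its orbit, unless it is constant there, in which case it is already an invariant. The third can then be recovered as a threshold.

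\begin{remark}
The Baire category half of the proof of Theorem~\ref{thm:four} needs only the axiom of dependent choice. If ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property \citep{shelah}. So ZF with dependent choice does not prove the theorem of Caradonna and Chambers even for this one preorder.
\end{remark}

\subsection{The Role of Monotonicity}

Caradonna and Chambers improve on \citet{demuynck} by discarding monotonicity. In the one-parameter case, this is where measurability is lost. The following result applies to all closed preorders, however many utilities they require. It also explains why the origin is removed in Theorem~\ref{thm:four}.

\begin{theorem}\label{thm:monotone}
A closed, strongly coherent preorder has a Borel, strongly coherent weak order extension in each of the following cases.
\begin{enumerate}
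\item[(i)] $\mathcal{M}$ is an $\R_+$-family or an $\N$-family, and either $x\succeq\omega_tx$ for all $x$ and $t$, or $\omega_tx\succeq x$ for all $x$ and $t$.
\item[(ii)] $X$ is a closed cone in a Euclidean space and $\mathcal{M}$ is the family of scalings.
\end{enumerate}
\end{theorem}

Part (i) does not survive the addition of a second parameter.

\begin{example}
Let $\succeq$ be the preorder on $X=[0,1]\times\R$ from Theorem~\ref{thm:four}. Attach a sum of money $m\in\R$ to the dated reward $x=(y,t)$, and use the coordinates $(x,w)$ with $w=m-t$. Put
\[
(x,w)\succeq'(x',w')\iff \omega_sx\succeq x'\text{ for some $s$ with }0\le s\le w-w'.
\]
This is a closed preorder. It is invariant under gifts $(x,w)\mapsto(x,w+a)$ and delays $(x,w)\mapsto(\omega_ax,w-a)$. For $a>0$, every gift is strictly desirable and every delay strictly undesirable. A gift followed by an equal delay acts as $\omega_a$ on the slice $w=0$, where $\succeq'$ coincides with $\succeq$. Hence $\succeq'$ has no Borel weak order extension that is both quasilinear and stationary.
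\end{example}

\section{Discrete Families}

In discrete time, a pair can no longer be moved until one of its utilities is rational. This costs exactly one agent.

\begin{theorem}\label{thm:discrete}
For an $\N$-family, every strongly coherent Pareto preorder of at most two continuous functions has a Borel, strongly coherent weak order extension. This fails for three continuous functions on $Y\times\N$, where $Y$ is a Cantor set and $\mathcal{M}$ is the family of delays.
\end{theorem}

\section{Conclusion}

Commutativity guarantees an invariant completion, but it does not guarantee a measurable one. For the families studied here, we have found the exact number of agents at which Borel invariant completions can cease to exist. We have not determined this number for $\Z^d$ with $d\ge2$. Our positive results also assume strong coherence, and we do not know whether Theorem~\ref{thm:three} holds for $\R_+$-families under coherence alone.

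\appendix

\section{Proof of Theorem~\ref{thm:four}}

We treat measure and category together. In the first reading, \emph{small} means null and \emph{regular} means Lebesgue measurable. In the second, \emph{small} means meager and \emph{regular} means having the Baire property. A set is \emph{large} if its complement is small, and ``almost everywhere'' means on a large set. \medskip

On the torus $\TT=\R^2/2\pi\Z^2$, let
\[
\zeta(\theta)=\cos\theta_1+i\cos\theta_2,
\]
and let $\TT^*$ be the complement of the four zeros of $\zeta$. The equation
\[
\dot\theta=|\zeta(\theta)|^2\,(1,\sqrt2)
\]
defines a real-analytic flow $\varphi_t$ on $\TT$ that preserves $\TT^*$. If the line through $\theta$ in direction $(1,\sqrt2)$ contains no zero, then the orbit of $\theta$ is that whole line, smoothly reparametrized. This is the case for almost every $\theta$.

For $\theta\in\TT^*$, let $F_t(\theta)$ be the continuous change in the argument of $\zeta(\varphi_s\theta)$ as $s$ goes from $0$ to $t$. The translations
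\[
\sigma\theta=\theta+(\pi,\pi),\qquad \iota\theta=\theta+(0,\pi)
\]
satisfy $\zeta\circ\sigma=-\zeta$ and $\zeta\circ\iota=\bar\zeta$. They therefore commute with the flow, and
\begin{equation}\label{eq:sym}
F_t\circ\sigma=F_t,\qquad F_t\circ\iota=-F_t.
\end{equation}

Consider the covering space
\[
W=\{(\theta,r)\in\TT^*\times\R:\ \zeta(\theta)=|\zeta(\theta)|e^{ir}\}
\]
of $\TT^*$. It carries the real-analytic flow $\Phi_t(\theta,r)=(\varphi_t\theta,\,r+F_t(\theta))$, which commutes with the diffeomorphism $S(\theta,r)=(\sigma\theta,\,r+\pi)$. Write $w\trianglerighteq w'$ if $w=S^nw'$ for some $n\ge0$. Equivalently,
\[
(\theta,r)\trianglerighteq(\theta',r')\iff \theta\in\{\theta',\sigma\theta'\}\text{ and }r\ge r'.
\]
This is a partial order, and each $\Phi_t$ is an automorphism of it.

\begin{lemma}\label{lem:embed}
The order $\trianglerighteq$ is the Pareto preorder of four real-analytic functions on $W$.
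\end{lemma}

\begin{proof}
The quotient $\TT/\sigma$ is the torus $\R^2/\Lambda$, where $\Lambda$ is generated by $(\pi,\pi)$ and $(2\pi,0)$. We first open up the zeros of $\zeta$ into discs. On $\R^2$, let
\begin{align*}
f(\theta)&=\tfrac12|\theta|^2+\tfrac12|\zeta(\theta)|\\
&=\tfrac14|\theta|^2+\max_{a^2+b^2\le1}\Big(\tfrac14|\theta|^2+\tfrac12(a\cos\theta_1+b\cos\theta_2)\Big).
\end{align*}
Each function under the maximum is convex. So $f$ is strictly convex, and its subdifferentials at distinct points are disjoint. Near a zero $\theta^0$ we have $|\zeta(\theta)|=|\theta-\theta^0|+o(|\theta-\theta^0|)$, so the subdifferential at $\theta^0$ is the closed disc of radius $1/2$ about $\theta^0$. Away from the zeros, $\nabla f$ is real-analytic and commutes with translation by $\Lambda$. It thus induces a real-analytic injection of $\TT^*/\sigma$ into the compact surface $\Sigma$ obtained from $\R^2/\Lambda$ by deleting the interior of one such disc. We obtain a real-analytic map $p:W\to\Sigma$ with
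\[
p(\theta,r)=p(\theta',r')\iff\theta\in\{\theta',\sigma\theta'\}.
\]

A torus with an open disc deleted is diffeomorphic to a disc with two untwisted bands whose ends alternate. In the usual picture, this surface is laid on a plane $E$ with one band passing over the other. The picture gives a smooth embedding $(v,z):\Sigma\to E\times\R$ in which $v$ is an immersion. Both properties are open in the $C^1$ topology. After extending $(v,z)$ smoothly to the torus and approximating, we may assume that $v$ and $z$ are trigonometric polynomials. We take $E$ to be the plane of vectors in $\R^3$ with coordinate sum zero, with the maximum norm.

Write $\Delta$ for the difference between the values of a function at two points. We claim that there are $C,\eta>0$ such that, for distinct points of $\Sigma$,
\begin{equation}\label{eq:gap}
|\Delta z|\ge C\|\Delta v\|\quad\Longrightarrow\quad|\Delta z|\ge\eta.
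\end{equation}
Since $v$ is an immersion, $z$ is Lipschitz and $\Sigma$ is compact, there are $C,\varepsilon>0$ such that $|\Delta z|<C\|\Delta v\|$ for all distinct points at distance less than $\varepsilon$. For points at distance at least $\varepsilon$, injectivity and compactness bound $\|\Delta v\|+|\Delta z|$ away from zero. This gives \eqref{eq:gap}.

Now define functions on $W$, with $v$ and $z$ evaluated at $p(\theta,r)$:
\[
u_i=z+2Cv_i\quad(i=1,2,3),\qquad u_4=-z+\frac{\eta}{\pi}\arctan r.
\]
If $w\trianglerighteq w'$, then $u_i(w)\ge u_i(w')$ for all $i$. Conversely, suppose all four inequalities hold. The coordinates of $\Delta v$ sum to zero, so the first three inequalities give
\[
\Delta z\ge 2C\max_i(-\Delta v_i)\ge C\|\Delta v\|.
\]
If $p(w)\ne p(w')$, then $\Delta z\ge\eta$ by \eqref{eq:gap}, and so $\Delta u_4<0$. Hence $p(w)=p(w')$, and the fourth inequality gives $r\ge r'$.
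\end{proof}

\begin{lemma}\label{lem:zeroone}
Let $I$ be the set of positive rationals or the set of negative rationals. If $B\subseteq\TT^*$ is regular and $\varphi_t(B)\setminus B$ is small for all $t\in I$, then $B$ is small or large. Consequently, if $g$ is a regular real function and $g\circ\varphi_t\le g$ almost everywhere for each $t\in I$, then $g$ is almost everywhere constant.
\end{lemma}

\begin{proof}
We take $I$ positive; the other case is symmetric.

For measure, the map $t\mapsto 1_B\circ\varphi_t$ is continuous into $L^1$, so the hypothesis holds for all real $t>0$. By Fubini's theorem, almost every $\theta\in B$ satisfies $\varphi_t\theta\in B$ for almost every $t>0$. Reparametrizing, almost every $\theta\in B$ satisfies $\theta+s(1,\sqrt2)\in B$ for almost every $s>0$. By Fubini's theorem again, there is an $s$, with $s$, $s\sqrt2$ and $2\pi$ rationally independent, such that translation by $s(1,\sqrt2)$ maps almost all of $B$ into $B$. This translation is ergodic, so $B$ is null or conull.

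For category, suppose $B$ differs from a nonempty open set $O$ by a meager set. For $t\in I$, the set $\varphi_t(O)\setminus\overline O$ is open and meager, hence empty. So $\varphi_t(O)\subseteq\overline O$ for all real $t>0$. Some point of $O$ has a dense forward orbit. Thus $O$ is dense and $B$ is comeager.

The last assertion follows by considering the sets $\{g\le q\}$ for rational $q$.
\end{proof}

An \emph{upper set} of a preorder is a set that contains everything ranked weakly above one of its members.

\begin{lemma}\label{lem:fubini}
Let $\succeq^*$ be a regular weak order on $[0,1]\times\R$ whose regular upper sets are all small or large. Then it has a large indifference class. The measure version holds on any $\sigma$-finite measure space of positive measure.
\end{lemma}

\begin{proof}
We use Fubini's theorem or its category analogue, the Kuratowski--Ulam theorem. Let $E_1$ be the set of $x$ for which $\{x':x'\succ^*x\}$ is large. It is regular, and almost every pair $(x,x')\in E_1\times E_1$ satisfies $x'\succ^*x$. By symmetry, almost every such pair also satisfies $x\succ^*x'$. So $E_1$ is small. Similarly, the set $E_2$ of $x$ for which $\{x':x\succ^*x'\}$ is large is a small set.

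Choose $x\notin E_1\cup E_2$ whose two strict contour sets are regular. One is an upper set, the other is the complement of an upper set, and neither is large. Both are therefore small.
\end{proof}

We now construct the example on $X=[0,1]\times\R$. Let
\[
\gamma(y)=\Big(\big(\arccos(\tfrac12\cos4\pi y),\ \arccos(\tfrac12\sin4\pi y)\big),\ 4\pi y\Big).
\]
This is a real-analytic curve in $W$, along which $\zeta=\frac12e^{4\pi iy}$. Define
\[
\Pi(y,t)=\Phi_t\gamma(y),\qquad x\succeq x'\iff\Pi(x)\trianglerighteq\Pi(x').
\]
By Lemma~\ref{lem:embed}, $\succeq$ is the Pareto preorder of four real-analytic functions. It is strongly coherent because $\Pi\circ\omega_s=\Phi_s\circ\Pi$. Since $\gamma(y+\frac12)=S^2\gamma(y)$,
\begin{equation}\label{eq:strict}
(y+\tfrac12,t)\succ(y,t)\qquad\text{for all }y\in[0,\tfrac12],\ t\in\R.
\end{equation}

The curve $\gamma$ is transverse to the flow at $y=0$. By analyticity, it is transverse at all but finitely many $y\in[0,1]$. So $\Pi$ is a local diffeomorphism outside finitely many lines $\{y\}\times\R$, and these lines and their images are small. It follows that $\Pi$ maps regular sets to regular sets, and that preimages of small sets are small. \medskip

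Let $\succeq^*$ be a coherent weak order extension of $\succeq$, and let $A$ be a regular upper set of $\succeq^*$. We claim that $A$ is small or large.

Each $\omega_tA$ is also an upper set, and the upper sets of a weak order are nested. So $\omega_1A\subseteq A$ or $\omega_{-1}A\subseteq A$. In the first case $\omega_{1/n}A\subseteq A$ for every $n$, since iterating $\omega_{1/n}A\supsetneq A$ would give $\omega_1A\supsetneq A$. The second case is similar. Thus $\omega_tA\subseteq A$ for all $t\in I$, with $I$ as in Lemma~\ref{lem:zeroone}.

Let $\hat A=\bigcup_{n\ge0}S^n\Pi(A)$. This is a regular upper set of $\trianglerighteq$, and $\Phi_t\hat A\subseteq\hat A$ for $t\in I$. Since $A$ is an upper set of $\succeq$, we have $\Pi^{-1}(\hat A)=A$. Define a regular function $h:\TT^*\to[-\infty,\infty]$ by
\[
h(\theta)=\inf\{r:(\theta,r)\in\hat A\}.
\]
Then
\begin{equation}\label{eq:h}
h(\varphi_t\theta)\le h(\theta)+F_t(\theta)\qquad(t\in I).
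\end{equation}
Apply Lemma~\ref{lem:zeroone} to $\{h=-\infty\}$ and $\{h<\infty\}$. It shows that $h$ is almost everywhere $+\infty$, almost everywhere $-\infty$, or almost everywhere finite. In the first two cases $\hat A$ is small or large, and hence so is $A$.

Suppose $h$ is almost everywhere finite. Add \eqref{eq:h} at $\theta$ to \eqref{eq:h} at $\iota\theta$. By \eqref{eq:sym}, the function $g=h+h\circ\iota$ satisfies $g\circ\varphi_t\le g$ almost everywhere, so it is almost everywhere constant. Therefore \eqref{eq:h} is an equality almost everywhere. By \eqref{eq:sym} again, $h\circ\sigma-h$ is then invariant under $\varphi_t$ almost everywhere, for each $t\in I$. So it too is almost everywhere constant. It changes sign under $\sigma$, so the constant is zero. But where they are finite, $h(\theta)$ is an argument of $\zeta(\theta)$ and $h(\sigma\theta)$ is an argument of $-\zeta(\theta)$. They differ by an odd multiple of $\pi$. This contradiction proves the claim. \medskip

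If $\succeq^*$ were regular, Lemma~\ref{lem:fubini} would give a large indifference class. That class would contain both $(y,t)$ and $(y+\frac12,t)$ for some $y$ and $t$, contrary to \eqref{eq:strict}. This proves the theorem for $[0,1]\times\R$.

For $[0,1]\times\R_+$, restrict $\succeq$. A coherent weak order extension of the restriction is strongly coherent. It therefore determines a coherent weak order extension of $\succeq$ on $[0,1]\times\R$, in which two points are compared after a long enough common delay. The latter is a countable union of translates of the former, so it is regular if the former is. Finally, the change of variables $y=x_1/(x_1+x_2)$, $t=\log(x_1+x_2)$ identifies the scalings of $\R^2_+\setminus\{0\}$ with the translations of $[0,1]\times\R$. \qed

\section{Proof of Theorem~\ref{thm:three}}

In this appendix, $\succeq$ is a closed preorder that is strongly coherent for a $T$-family. Write $X$ as the union of compact sets $X_1\subseteq X_2\subseteq\cdots$. Fix a countable collection $\mathcal K$ of compact sets such that every point belongs to members of $\mathcal K$ of arbitrarily small diameter. \medskip

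If $T=\R^d$, let $H$ be a nonzero linear subspace, and for $h\in H$ write $x\succeq_hy$ when $x\succeq\omega_hy$. If $T$ is $\R_+$ or $\N$, let $H$ be $\R$ or $\Z$ respectively. In these cases write $x\succeq_hy$ when $\omega_ax\succeq\omega_{a+h}y$ for some $a\in T$ with $a+h\in T$. By strong coherence, the choice of $a$ does not matter. We call the elements of $T\cap H$ \emph{times}.

In all cases, $\succeq_0$ is $\succeq$, the set $\{(x,h,y):x\succeq_hy\}$ is closed, and
\[
x\succeq_hy\succeq_{h'}z\ \Longrightarrow\ x\succeq_{h+h'}z,\qquad\quad
x\succeq_hy\iff\omega_tx\succeq_{h+t}y
\]
for every time $t$. For a compact set $K$ and a unit vector $\lambda\in H$, define
\[
P_K^\lambda(x)=\sup\{\lambda\cdot h:\ h\in H,\ x\succeq_hc\text{ for some }c\in K\}\in[-\infty,\infty].
\]
This function is monotone with respect to $\succeq$ and nonnegative on $K$. It satisfies $P_K^\lambda(\omega_tx)=P_K^\lambda(x)+\lambda\cdot t$ for every time $t$. It is Borel, since each set $\{P_K^\lambda>s\}$ is the projection of a $\sigma$-compact set.

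\begin{lemma}\label{lem:rect}
Let $K$ and $K'$ be compact, with $c\succ c'$ for all $c\in K$ and $c'\in K'$. Then there is a unit vector $\lambda\in H$ such that $P_K^\lambda\le0$ on $K'$.
\end{lemma}

\begin{proof}
Let $D$ be the set of $h\in H$ such that $c'\succeq_hc$ for some $c'\in K'$ and $c\in K$. It is closed and does not contain $0$. It is also closed under addition: if $c_1'\succeq_hc_1$ and $c_2'\succeq_{h'}c_2$, then $c_1\succeq c_2'$ gives $c_1'\succeq_{h+h'}c_2$.

Suppose that $\sum_i\alpha_ih_i=0$ for finitely many $h_i\in D$ and $\alpha_i>0$. By Dirichlet's approximation theorem, there are arbitrarily large $M$ for which every $M\alpha_i$ is as close as we like to a positive integer $n_i$. The elements $\sum_in_ih_i$ of $D$ then approach $0$, which is impossible. So $0$ is not in the convex hull of $D$, and some unit vector $\lambda\in H$ satisfies $\lambda\cdot h\le0$ on $D$.
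\end{proof}

A \emph{ladder} is a sequence of Borel functions $f_\alpha:X\to[-\infty,\infty]$, indexed by a countable ordinal, together with Borel \emph{slopes} $\lambda_\alpha:X\to H$ whose values have length $0$ or $1$. We require:
\begin{enumerate}
\item[(a)] For every time $t$, $f_\alpha(\omega_tx)=f_\alpha(x)+\lambda_\alpha(x)\cdot t$ and $\lambda_\alpha(\omega_tx)=\lambda_\alpha(x)$.
\item[(b)] If $f_\beta(x)=f_\beta(y)$ for all $\beta<\alpha$, then $\lambda_\alpha(x)=\lambda_\alpha(y)$. If in addition $x\succeq y$, then $f_\alpha(x)\ge f_\alpha(y)$.
\end{enumerate}
Comparing the sequences $(f_\alpha(x))_\alpha$ lexicographically gives a Borel weak order. By (a) and (b), it contains $\succeq$ and is strongly coherent for the maps $\omega_t$ with $t$ a time. It may, however, \emph{tie} a pair $x\succ y$.

Call $x$ \emph{anchored} if for some $\alpha$ the value $f_\alpha(x)$ is finite and $\lambda_\alpha(x)\neq0$. For the least such $\alpha$, put $\lambda(x)=\lambda_\alpha(x)$ and $\delta(x)=f_\alpha(x)\lambda(x)$. A point is anchored exactly when its images under times are, and then
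\begin{equation}\label{eq:date}
\lambda(\omega_tx)=\lambda(x),\qquad\delta(\omega_tx)=\delta(x)+(\lambda(x)\cdot t)\,\lambda(x).
\end{equation}
Two tied points are either both unanchored, or both anchored with the same $\lambda$ and $\delta$. Call the ladder \emph{adequate} if every tied pair $x\succ y$ is anchored.

\begin{lemma}\label{lem:ladder}
Suppose $\succeq$ is the Pareto preorder of $N$ continuous functions, where either $N=3$ and $T$ is $\R^d$ or $\R_+$, or $N=2$ and $T=\N$. Then there is an adequate ladder. When $T=\R^d$, its index set can be taken independent of $H$, and its terms and slopes jointly Borel in $(H,x)$.
\end{lemma}

\begin{proof}
Write $u=(u_1,\ldots,u_N)$, and let $e_i$ be the $i$th coordinate vector. For $n\ge1$, $i\le N$ and $a\in\R^N$, the compact sets
\[
K_n(a)=\{c\in X_n:u(c)\ge a\},\qquad K'_{n,i}(a)=\{c\in X_n:u(c)\le a-e_i/n\}
\]
satisfy the hypothesis of Lemma~\ref{lem:rect}. The vectors $\lambda$ satisfying its conclusion form a nonempty compact set. The triples $(H,a,\lambda)$ for which the conclusion fails form a $\sigma$-compact set; here $H$ ranges over the Grassmannians when $T=\R^d$, and is fixed otherwise. A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selector \citep[Theorem 18.18]{kechris}. For each $n$ and $i$, we may therefore choose $\lambda$ as a Borel function of $(H,a)$. Let $Q_{n,i,a}=P^\lambda_{K_n(a)}$ for this choice. Then
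\begin{equation}\label{eq:Q}
Q_{n,i,a}\ge0\text{ on }K_n(a),\qquad Q_{n,i,a}\le0\text{ on }K'_{n,i}(a).
\end{equation}
The sets $\{(H,a,\lambda,x):P^\lambda_{K_n(a)}(x)>s\}$ are $\sigma$-compact, so $Q_{n,i,a}(x)$ is jointly Borel in $(H,a,x)$.

Let $m_j(x)=\sup_{t\in H}u_j(\omega_tx)$ if $T=\R^d$, and $m_j(x)=\limsup_{t\to\infty}u_j(\omega_tx)$ otherwise. These functions are jointly Borel, monotone, and invariant under times. \medskip

The \emph{first part} of the ladder lists the $m_j$, with slope zero, and the $Q_{n,i,a}$ for rational $a$, with their chosen slopes.

Next, let $\mathcal I$ be the countable collection consisting of the rational constants, the $m_j$, and the \emph{thresholds}
\[
\rho_{n,i,k,b}(x)=\sup\{s\in\Q:\ Q_{n,i,b+se_k}(x)=+\infty\},
\]
where $b\in\Q^N$ and $b_k=0$. In members of $\mathcal I$, we replace infinite values by $0$. Each member is Borel, invariant under times, and determined by the values of the first part.

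The \emph{second part} of the ladder lists the functions $x\mapsto Q_{n,i,a(x)}(x)$, where each coordinate of $a(\cdot)$ belongs to $\mathcal I$. The slope at $x$ is the vector chosen for $a(x)$. The properties of $\mathcal I$ just noted give (a) and (b). \medskip

Suppose that $x\succ y$ is tied and unanchored. The same is then true of $(\omega_tx,\omega_ty)$ for every time $t$. We claim that, after replacing the pair by one of these images, there are an index $i$ and a rational $a_i\in(u_i(y),u_i(x)]$ such that one of the following holds.
\begin{enumerate}
\item[(I)] There is $k\ne i$ such that, for each $j\notin\{i,k\}$, the interval $[u_j(y),u_j(x)]$ contains a rational $a_j$.
\item[(II)] For each $j\ne i$, $u_j(x)=u_j(y)=m_j(x)$.
\end{enumerate}
If $N=2$, then (I) holds vacuously. Let $N=3$. If at some time two of the utilities rank the pair strictly, then (I) holds at that time. Otherwise the three open sets $\{t:u_i(\omega_tx)>u_i(\omega_ty)\}$ partition the set of times, which is connected. So a single $u_i$ is strict at all times, and $u_j(\omega_tx)=u_j(\omega_ty)$ for all $t$ and both $j\ne i$. If one of these two functions of $t$ is nonconstant, it takes a rational value, and (I) holds at that time. If both are constant, (II) holds. This proves the claim.

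Choose $n$ with $x,y\in X_n$ and $u_i(y)\le a_i-1/n$. In case (II), put $a_j=m_j$ for $j\neq i$.

In case (I), let $b$ have coordinates $a_j$ for $j\ne k$, and $b_k=0$. For rational $s\le u_k(x)$, \eqref{eq:Q} gives $Q_{n,i,b+se_k}(x)\ge0$. Since $x$ is unanchored, this value is $+\infty$. For rational $s\ge u_k(y)$, the tie and \eqref{eq:Q} give
\[
Q_{n,i,b+se_k}(x)=Q_{n,i,b+se_k}(y)\le0.
\]
Hence $u_k(x)\le\rho_{n,i,k,b}(x)\le u_k(y)$. As $u_k(y)\le u_k(x)$, the three numbers are equal. Put $a_k=\rho_{n,i,k,b}$.

In both cases we have found $a(\cdot)$ with coordinates in $\mathcal I$ such that $a(x)=a(y)$, $x\in K_n(a(x))$ and $y\in K'_{n,i}(a(y))$. The corresponding term of the second part is nonnegative at $x$ and nonpositive at $y$. The pair is tied, so this term is zero at $x$. Then $x$ is anchored, a contradiction.
\end{proof}

\begin{lemma}\label{lem:finish}
Let $T$ be $\R$, $\R_+$ or $\N$. If there is an adequate ladder, then $\succeq$ has a Borel, strongly coherent weak order extension.
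\end{lemma}

\begin{proof}
Here \eqref{eq:date} reads $\delta(\omega_tx)=\delta(x)+t$. For each $K\in\mathcal K$ and each compact interval $J$ with rational endpoints, append to the ladder, with slope zero, the indicator function of
\[
\{x\text{ anchored}:\ x\succeq_hc\text{ for some $c\in K$ and some }h\in H\cap(\delta(x)+J)\}.
\]
These functions are Borel and satisfy (a) and (b).

Let $x\succ y$ be tied by the original ladder. Both points are anchored, with a common value $\delta$. Since $y\succeq_0x$ is false, closedness gives $K\ni x$ and $J\ni-\delta$ such that $y\succeq_hc$ is false for all $c\in K$ and $h\in H\cap(\delta+J)$. The corresponding indicator is $1$ at $x$ and $0$ at $y$. So the longer ladder ties no strict pair, and its lexicographic order is the required extension.
\end{proof}

We can now prove the theorem. By repeating a utility, we may assume there are exactly three. Lemmas~\ref{lem:ladder} and~\ref{lem:finish} settle the case $T=\R_+$.

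Let $T=\R^d$. By induction on $\dim H$, we construct weak order extensions $\succeq^H$ that are coherent for $\{\omega_t\}_{t\in H}$ and jointly Borel in $(H,x,y)$. For $H=\{0\}$, rank by $u_1+u_2+u_3$. For $H\ne\{0\}$, start from the lexicographic order of the ladder in Lemma~\ref{lem:ladder}. Leave its unanchored indifference classes as they are. On an anchored class, with common values $\lambda$ and $\delta$, let $H'=H\cap\lambda^\perp$ and put
\[
x\succeq^Hy\iff\omega_{-\delta}x\succeq^{H'}\omega_{-\delta}y.
\]
This defines a jointly Borel family of weak orders. Each extends $\succeq$, by adequacy and the induction hypothesis. If we apply $\omega_t$, with $t\in H$, to two points of an anchored class, then \eqref{eq:date} shows that $H'$ is unchanged. It also shows that both points on the right-hand side are moved by $t-(\lambda\cdot t)\lambda$, which lies in $H'$. So $\succeq^H$ is coherent. Taking $H=\R^d$ completes the proof. \qed

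\section{Proof of Theorem~\ref{thm:monotone}}

The functions $P_K^{+1}$ and $P_K^{-1}$, for $K\in\mathcal K$, form a ladder. By Lemma~\ref{lem:finish}, it is enough to show that it is adequate. \medskip

(i) We first show that $x$ is anchored if it is not indifferent to some $\omega_sx$. Suppose the orbits are decreasing, so that $x\succ\omega_sx$. Choose $K\ni x$ such that $\omega_sx\succeq c$ fails for all $c\in K$. If $x\succeq_{-t}c$ with $t\ge s$, then $\omega_sx\succeq\omega_tx\succeq c$. Hence $0\le P_K^{-1}(x)\le s$. If the orbits are increasing, choose $K\ni x$ such that $x\succeq\omega_sc$ fails for all $c\in K$. In the same way, $0\le P_K^{+1}(x)\le s$.

Now let $x\succ y$ with $y$ unanchored, so that $\omega_ty\sim y$ for all $t$. By strong coherence, $y\succeq_hc$ implies $y\succeq c$. Choose $K\ni x$ such that $y\succeq c$ fails for all $c\in K$. Then $P_K^{+1}(y)=-\infty$ and $P_K^{+1}(x)\ge0$, so the pair is not tied. \medskip

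(ii) Let $x$ be unanchored, and let $K\in\mathcal K$ contain $x$. Then $P_K^{+1}(x)=P_K^{-1}(x)=+\infty$. From $P_K^{-1}(x)=+\infty$ we obtain $x\succeq e^{-t_n}c_n$ with $c_n\in K$ and $t_n\to\infty$, so $x\succeq0$. From $P_K^{+1}(x)=+\infty$ we obtain $e^{-t_n}x\succeq c_n$ for other such sequences, so $0\succeq c$ for some $c\in K$. Shrinking $K$ gives $0\succeq x$. Thus every unanchored point is indifferent to $0$, and no two of them are strictly ranked. \qed

\section{Proof of Theorem~\ref{thm:discrete}}

The first assertion follows from Lemmas~\ref{lem:ladder} and~\ref{lem:finish}.

For the second, let $Y=\{-1,1\}^{\Z}$, with the fair coin-tossing measure and the shift $(\tau y)_n=y_{n+1}$. Give $\Z$ the counting measure. Fix a continuous injection $g:Y\to\R$, and define on $Y\times\N$
\[
u_1(y,t)=g(\tau^ty),\qquad u_2=-u_1,\qquad u_3(y,t)=y_0+\cdots+y_{t-1}.
\]
Order $W=Y\times\Z$ by $(y,r)\trianglerighteq(y',r')$ if $y=y'$ and $r\ge r'$. The map $\Phi(y,r)=(\tau y,r+y_0)$ is an automorphism of this order. The Pareto preorder of $u_1,u_2,u_3$ is the pullback of $\trianglerighteq$ under $\Pi(y,t)=\Phi^t(y,0)$, so it is strongly coherent.

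Suppose it has a Borel coherent weak order extension. As in Appendix A, we prolong the extension to $Y\times\Z$. Let $A$ be a measurable upper set, let $\hat A$ be the upper set of $W$ generated by $\Pi(A)$, and put $h(y)=\inf\{r:(y,r)\in\hat A\}$. Again $A=\Pi^{-1}(\hat A)$, and either $\Phi\hat A\subseteq\hat A$ or $\Phi^{-1}\hat A\subseteq\hat A$. Thus either
\[
h(\tau y)\le h(y)+y_0\quad\text{for all }y,
\]
or the reverse inequality holds for all $y$. By ergodicity, $h$ is almost everywhere $+\infty$, almost everywhere $-\infty$, or almost everywhere finite.

In the last case, $h(y)+h(-y)$ is monotone under $\tau$, and hence almost everywhere constant. So $h(\tau y)=h(y)+y_0$ almost everywhere. The parity of $h$ then alternates under $\tau$, which contradicts the ergodicity of $\tau^2$.

Therefore $A$ is null or conull, and Lemma~\ref{lem:fubini} gives a conull indifference class. This class contains both $(y,1)$ and $(\tau y,0)$ for some $y$. These two points agree in $u_1$ and $u_2$ and differ in $u_3$, so they are strictly ranked, a contradiction. \qed

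\end{document}
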